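# The price of a quadratic cost in moving horizon estimation with binary sensors: lower bounds and a matching estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Battistelli, Chisci and Gherardini proposed two moving horizon estimators for binary sensors. One has a quadratic cost built on the switching instants, and the other has a piecewise quadratic cost. This paper determines how far the first can be improved for undamped plants with $d\ge2$ modes, one noiseless fixed-threshold sensor and process disturbances of size $\rho$. Accuracy is measured by the largest error in the window, averaged over a random initial state on which the disturbance does not depend. The results hold for almost all frequencies, under a mild sampling condition. For all weights and all sufficiently long horizons, the original quadratic cost leaves an error that does not vanish with $\rho$. Every fixed phase-sensitive redesign of its switching terms, with any smooth bias compensation, leaves an error of at least $\rho^{(d+1)/(3d+1)+o(1)}$. An explicit design attains this exponent. The piecewise quadratic cost achieves $\rho^{1/2-o(1)}$, which is polynomially smaller.

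## I. Introduction

A binary sensor reports only on which side of a threshold a signal lies. Its output is determined by the instants at which it switches, and it is natural to treat each of them as a linear measurement equal to the threshold. In continuous time this is exact [2]. In discrete time the crossing is located only to within one sampling interval.

Battistelli, Chisci and Gherardini [1] developed two *moving horizon estimation* (MHE) schemes for the discrete-time case. The first fits the threshold at the switching instants by least squares and has a closed-form solution. The second penalizes violated sign constraints and took several hundred times longer in their tests. Their error bounds for the two schemes have the same form, and both contain a term that survives when the disturbances vanish. In their simulations, the advantage reported for the second scheme concerns the transient. This raises the question whether a better quadratic cost could also match it in steady state.

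Other work on coarse sensors has treated set-membership estimation [3], adaptive thresholds [4] and tracking in Gaussian noise [5]. Two older lines of work are closer to the present question. In quantization theory, consistent reconstruction is known to improve on standard linear reconstruction of a fixed signal [6], [7]. In discrepancy theory, $L^{-(d+1)/(2d)}$ is the characteristic error of an $L$-point average over a curved region in dimension $d$ [8]–[10]. This rate also appears for orbits of toral translations [11] and in one-bit sensing [12], and it is the source of the exponent found here. Those results do not cover a recursive estimator that tracks a disturbed state with arbitrary matrix weights and data-dependent gains. No earlier lower bound for such estimators is known to the author.

For undamped plants, and with the assumptions and error criterion of Section II, the contributions are as follows.

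- The least-squares estimator of [1] has an error floor, uniformly over all weights and all sufficiently long horizons.
- For each fixed design in a wider class of quadratic costs, no tuning of the weights and of a sufficiently long horizon beats the exponent $(d+1)/(3d+1)$, for almost all frequencies. This is the main result.
- One design in the class attains this exponent, while the piecewise quadratic cost attains at least $1/2$.

Section II states the problem and Section III defines the estimators. Section IV gives the results, Section V applies them to the oscillator of [1], and Section VI concludes. All proofs are in the Appendix.

## II. Problem formulation and preliminary considerations

Throughout, $\|\cdot\|$ is the Euclidean norm, $\|v\|_P^2=v'Pv$, and $v^*$ is the conjugate transpose. Further, $\mathbf e(s)=\exp(2\pi is)$, $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, and $\langle\cdot\rangle$ is the distance to the nearest integer point. Constants implied by $\lesssim$ and $O(\cdot)$ may depend on the plant, on the data in H1–H3 below and on the design of Section III. Unless stated otherwise, they do not depend on $\rho$, the weights or the horizon.

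Consider the system
$$x_{t+1}=Ax_t+w_t,\qquad y_t=\operatorname{sign}(Cx_t-\tau),\qquad \tau>0, \tag{1}$$
with $\operatorname{sign}0=1$ and state $x=(p_1,q_1,\dots,p_d,q_d)\in\mathbb R^n$, where $n=2d$ and $d\ge2$. For $\theta\in\mathbb T^d$, let $U_\theta$ be the orthogonal matrix that multiplies each $p_j+iq_j$ by $\mathbf e(\theta_j)$. The system matrices are
$$A=U_\alpha,\qquad Cx=d^{-1/2}(p_1+\dots+p_d).$$
Every observable single-output system with simple nonreal eigenvalues on the unit circle has this form in suitable coordinates. Define the unit vectors $v_j$ by $v_j^*x=(p_j+iq_j)/\sqrt2$. Then $Av_j=\mathbf e(\alpha_j)v_j$ and $v_j^*A=\mathbf e(\alpha_j)v_j^*$.

Mode $j$ has output amplitude $a_j=d^{-1/2}|p_j+iq_j|$. A state is called *regular* if all $a_j>0$, $\sum a_j>\tau$, and $\sum\pm a_j\ne\tau$ for every choice of signs. In this case $\tau$ is a regular value of $\theta\mapsto CU_\theta x$, and
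$$\Sigma_x=\{\theta:CU_\theta x=\tau\}$$
is a nonempty smooth hypersurface. The following assumptions are made.

**H1.** The state $x_0$ is uniform on $X=\{x:(a_1,\dots,a_d)\in I\}$, where $I$ is a compact box with nonempty interior. For some $r_0>0$, the closed $r_0$-neighbourhood $X^+$ of $X$ consists of regular states.

**H2.** Some interior point $x$ of $X$ satisfies $CA^{-1}x<Cx=\tau<CAx$.

**H3.** For some $\kappa\in[0,1)$ and $c>0$,
$$\langle m\cdot\alpha\rangle\ge c\|m\|^{-d-\kappa}\quad(0\ne m\in\mathbb Z^d),\qquad \langle k\alpha\rangle\ge c\,k^{-1/(d-\kappa)}\quad(k\ge1).$$

For a sampled continuous-time plant, H2 holds when the sampling interval is small. Almost every $\alpha$ satisfies H3 for every $\kappa\in(0,1)$, and badly approximable vectors satisfy it with $\kappa=0$ [14].

Let $\mathcal W_\rho$ be the set of deterministic sequences with $\|w_t\|\le\rho$ whose forced response $x_t-A^tx_0$ always has norm at most $r_0$. For an estimator that returns $\hat x_{t-N|t},\dots,\hat x_{t|t}$ at time $t$, put
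$$\mathcal E(\rho)=\sup_{w\in\mathcal W_\rho}\ \limsup_{t\to\infty}\ \mathbb E\max_{t-N\le k\le t}\|\hat x_{k|t}-x_k\|. \tag{2}$$

*Remark 1.* Each $x_t$ is uniform on a translate of $X$ contained in $X^+$. Thus the trajectories are bounded, as required in [1]. The only randomness in (2) is the initial state.

## III. Moving horizon estimators with quadratic cost

Let $\mathfrak I_t=\{k:t-N\le k<t,\ y_k\ne y_{k+1}\}$ be the set of switching instants in the window. A *design* consists of

- two convex polynomials $\ell_+,\ell_-$ on $\mathbb R^n$ of degree at most two, used at upward and downward switchings;
- a smooth, globally Lipschitz map $b:\mathbb R^n\to\mathbb R^n$, used for bias compensation.

Designs are required to be *phase-sensitive*: for each $j$, at least one of $\ell_\pm$ is not invariant under the rotations of the plane $(p_j,q_j)$.

**Problem $E_t^C$.** Given a design, weights $P,Q>0$ and a prediction $\bar x_{t-N}$, minimize
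$$\frac12\|\hat x_{t-N|t}-\bar x_{t-N}\|_P^2+\frac12\sum_{k=t-N}^{t-1}\|\hat x_{k+1|t}-A\hat x_{k|t}\|_Q^2+\sum_{k\in\mathfrak I_t}\ell_{y_{k+1}}(\hat x_{k|t})+\sum_{k=t-N}^{t-1}b(A^{k-t+N}\bar x_{t-N})'\hat x_{k|t}. \tag{3}$$

The prediction is propagated as in [1], by $\bar x_{t-N+1}=A\hat x_{t-N|t}$ from any fixed $\bar x_0$. The cost is quadratic and strictly convex, so each step requires one linear solve.

The least-squares Problem $E_t^A$ of [1] is the case
$$\ell_\pm(x)=\tfrac12(Cx-\tau)^2,\qquad b=0,$$
after its scalar weight $R$ is absorbed into $P$ and $Q$. Replacing $C$ by $(C+CA)/2$ moves the fictitious measurement to the middle of the sampling interval. Offsets that depend on the direction of the crossing are also covered.

The piecewise quadratic Problem $E_t^B$ of [1] minimizes
$$\|\hat x_{t-N|t}-\bar x_{t-N}\|_P^2+\sum_{k=t-N}^{t-1}\|\hat x_{k+1|t}-A\hat x_{k|t}\|_Q^2+R\sum_{k=t-N}^{t}\max\{0,-y_k(C\hat x_{k|t}-\tau)\}^2 \tag{4}$$
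subject to $\hat x_{k|t}\in\mathcal X$. Here $\mathcal X$ is taken to be a closed ball containing $X^+$.

## IV. Accuracy analysis

The first result shows that tuning cannot remove the floor of the original quadratic cost.

**Theorem 1.** *Let H1–H3 hold. There are $c_0>0$ and $N_0$ such that Problem $E_t^A$ satisfies $\mathcal E(\rho)\ge c_0$ for all $\rho>0$, all $P,Q,R>0$ and all $N\ge N_0$.*

This floor comes from a bias, which a better design can remove. The next obstruction applies to every design.

**Theorem 2.** *Let H1–H3 hold and fix a design. There are $c_0,\rho_0>0$ and $N_0$ such that Problem $E_t^C$ satisfies*
$$\mathcal E(\rho)\ge c_0\,\rho^{\frac{d+1}{3d+1-2\kappa}}$$
*for all $0<\rho\le\rho_0$, all matrices $P,Q>0$ and all $N\ge N_0$. The number $N_0$ does not depend on $\kappa$.*

The mechanism is as follows. The sensor generates intermodulation products at the frequencies $m\cdot\alpha$. For each small $s$, one product has amplitude of order $s^{(d+1)/2}$ and is aliased to within about $s^d$ of a modal frequency. To follow the disturbance with error $\varepsilon$, the estimator needs a bandwidth of order $\rho/\varepsilon$. It therefore passes the product with $s^d\approx\rho/\varepsilon$, which forces $\varepsilon\gtrsim(\rho/\varepsilon)^{(d+1)/(2d)}$.

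The matching design uses the multiple-input describing function of the sensor [13],
$$\Psi(x)=\int_{\mathbb T^d}\operatorname{sign}(CU_\theta x-\tau)\,U_\theta'C'\,d\theta .$$
Take
$$\ell_\pm(x)=\pm2u'x,\qquad u=(I-A)^{-1}C',\qquad b=\Psi\ \text{ near }X^+, \tag{5}$$
with $b$ extended to $\mathbb R^n$ as in the Appendix. This design is phase-sensitive because $v_j^*u\neq0$ for every $j$.

**Theorem 3.** *Let H1–H3 hold and fix $N\ge1$. Use the design (5) with $P=Q=(N/\mu)I$, where $\mu=\rho^{2(d+\kappa)/(3d+1+2\kappa)}$. Then, for small $\rho$ and with a constant depending on $N$,*
$$\mathcal E(\rho)\lesssim\rho^{\frac{d+1}{3d+1+2\kappa}} .$$

For comparison, a second-moment argument in the spirit of consistent reconstruction gives the following bound.

**Proposition 1.** *Let H1–H3 hold. For small $\rho$, Problem $E_t^B$ with $N=\lceil\rho^{-1/2}\rceil$, $P=\rho^2I$, $Q=I$ and $R=1$ satisfies $\mathcal E(\rho)\lesssim\rho^{(1-\kappa)/2}\log(1/\rho)$.*

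For badly approximable $\alpha$, Theorems 2 and 3 agree up to a constant factor. For almost every $\alpha$, letting $\kappa\to0$ shows that the best exponent of a fixed design with long horizons is exactly
$$\frac{d+1}{3d+1}.$$
This is below $1/2$ for every $d\ge2$ and decreases to $1/3$ as $d$ grows.

*Remark 2.* In Theorem 2 the weights and the horizon may depend on $\rho$ in any way, and the weights may be arbitrarily ill-conditioned. The design is held fixed. Theorems 1 and 2 bound the largest error in the window, and make no separate claim about a single position such as $\hat x_{t-N|t}$.

## V. Example

The two-mass two-spring oscillator of [1] has unit masses, stiffnesses equal to $10$ and a sensor on the second mass. Its angular frequencies are $\sqrt{10}(\sqrt5\pm1)/2$, and both modes are observable. As the sampling interval $T_s$ varies, $\alpha$ moves along a line, so H3 needs a separate check.

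**Proposition 2.** *For this oscillator, let $X$ satisfy H1. For almost every sufficiently small $T_s$, H2 holds and H3 holds for every $\kappa\in(0,1)$.*

For these sampling intervals, Section IV gives the following errors as $\rho\to0$.

| Cost | Error after tuning |
|---|---|
| Least squares of [1], $N\ge N_0$ | bounded away from zero |
| Best fixed quadratic design, $N\ge N_0$ | $\rho^{3/7+o(1)}$ |
| Piecewise quadratic cost of [1] | at most $\rho^{1/2-o(1)}$ |

Note that H1 requires both modes to be excited, whereas the simulations of this oscillator in [1] start on one mode. Proposition 2 does not decide the particular value $T_s=0.1$ used there.

## VI. Conclusions

For undamped plants with several modes and almost all frequencies, the choice between the two costs of [1] changes the exponent with which the mean steady-state error (2) depends on the disturbance. A closed-form estimator can be freed of its error floor. Within the class (3), with a fixed design and long horizons, it cannot pass the exponent $(d+1)/(3d+1)$. Designs that vary with $\rho$, and upper bounds valid for every initial state, are left open.

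## Appendix: Proofs

For a given design, define
$$G(\xi,\bar\xi;y,y')=\mathbf 1_{y\ne y'}\nabla\ell_{y'}(\xi)+b(\bar\xi),\qquad \psi(x)=G\big(x,x;\operatorname{sign}(Cx-\tau),\operatorname{sign}(CAx-\tau)\big).$$
Thus $\psi$ is the stage gradient evaluated on the true undisturbed trajectory. For a bounded function $\varphi$ write $\psi_\varphi=\mathbb E[\psi(x)\overline{\varphi(x)}]$, with $x$ uniform on $X$. By H3, the numbers $1,\alpha_1,\dots,\alpha_d$ are rationally independent.

The first lemma eliminates the weights and the horizon.

**Lemma 1.** *Fix a design. There are constants $K,M_0$ such that the following holds for all $P,Q,N$. Let $\mathcal E(\rho)<\varepsilon$, and let the integer $M\ge M_0$ satisfy $K\varepsilon\le\rho M\le r_0$. Then there is a mode $j$ such that*
$$|v_j^*\psi_\varphi|\lesssim\varepsilon+\Big(\frac1N+\frac1M+M|\nu|\Big)\|\psi_\varphi\| \tag{6}$$
*whenever $|\varphi|\le1$ and $\varphi(Ax)=\mathbf e(\alpha_j+\nu)\varphi(x)$ on $X$.*

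*Proof.* For $t-N\le k<t$, put
$$g_{k|t}=G(\hat x_{k|t},A^{k-t+N}\bar x_{t-N};y_k,y_{k+1}).$$
Let $h_k=\operatorname{dist}(k,2M\mathbb Z)^2/M^2$, and let $k_0$ be a large multiple of $2M$.

*Step 1: a scalar identity.* We find a mode $j$ and a number $\gamma>0$ such that, with $v=v_j$ and $\zeta=\mathbf e(\alpha_j)$, all data satisfy
$$\sum_kD_k\,\zeta^{-k}v^*\hat x_{k|t_k}+\gamma\sum_{k,t}\zeta^{-k}f_{k,t}\,g_{k|t}=0. \tag{7}$$
Here $k_0\le k\le k_0+2M$. The stages $t_k$, scalars $D_k$ and rows $f_{k,t}$ do not depend on the data, and
$$\sum|D_k|+\sum\|f_{k,t}\|\lesssim1,\quad \sum D_k=0,\quad \Big|\sum D_kh_k\Big|\ge1,\quad \Big\|\sum f_{k,t}-v^*\Big\|\lesssim\frac1N+\frac1M. \tag{8}$$
The mode is selected as follows. A real matrix $S>0$ has trace $2\sum_jv_j^*Sv_j$, so some $j$ satisfies $v_j^*Sv_j\ge\|S\|/n$.

Suppose first that $N\le M$. Select $j$ for $S=P^{-1}$ and put $\sigma=v^*P^{-1}v$. Adding a free trajectory to the estimates leaves the $Q$-term of (3) unchanged. Optimality therefore gives
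$$P(\hat x_{t-N|t}-\bar x_{t-N})+\sum_{l=0}^{N-1}A^{-l}g_{t-N+l|t}=0. \tag{9}$$
Multiply by $\zeta^{-(t-N)}v^*P^{-1}$ and sum over $t-N=k_0+1,\dots,k_0+M$. Since $\bar x_{t-N}=A\hat x_{t-N-1|t-1}$, the first term telescopes. This gives (7) with $D_{k_0+M}=1$, $D_{k_0}=-1$, all other $D_k=0$, and
$$\gamma=MN\sigma,\qquad f_{t-N+l,t}=\gamma^{-1}v^*P^{-1}\zeta^lA^{-l}.$$
The eigenvalues of $A$ are simple, so $N^{-1}\sum_{l<N}\zeta^lA^{-l}=vv^*+O(1/N)$. Together with $\|P^{-1}\|\le n\sigma$, this proves (8).

Suppose now that $N>M$. Select $j$ for $S=Q^{-1}$, put $\sigma=v^*Q^{-1}v$, and use only the stage $t=k_0+N$. The matrix $T=\zeta A'$ has the simple eigenvalue $1$, with projector $vv^*$. Let $\pi$ be its characteristic polynomial, scaled to have derivative $1$ at $z=1$. Then $\Pi(z)=\pi(z)(zI-T)^{-1}$ is a matrix polynomial and $\Pi(1)=vv^*$.

Fix a smooth function $\lambda$ supported in $[1/3,2/3]$ with integral $1$. Put $\lambda_k=M^{-1}\lambda((k-k_0)/M)$ and let $\mathcal S$ be the forward shift. Define
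$$\omega_k=(\pi(\mathcal S)\lambda)_k,\qquad f_k=\sigma^{-1}v^*Q^{-1}(\Pi(\mathcal S)\lambda)_k .$$
For large $M$ these vanish outside $k_0<k<k_0+M$. They satisfy
$$f_{k+1}-f_kT=\sigma^{-1}\omega_k\,v^*Q^{-1}.$$
Apply the optimality condition to the variation whose $k$-th entry is the transpose of $\zeta^{-k}f_k$. Complex variations are allowed by linearity. The $P$-term does not contribute, and the result is
$$\sigma^{-1}\sum_k\omega_k\big(\zeta^{-k-1}v^*\hat x_{k+1|t}-\zeta^{-k}v^*\hat x_{k|t}\big)+\sum_k\zeta^{-k}f_k\,g_{k|t}=0.$$
This is (7) with $\gamma=\sigma M^2$ and
$$D_k=M^2(\omega_{k-1}-\omega_k)=-M^{-1}\lambda''((k-k_0)/M)+O(M^{-2}).$$
Hence $\sum D_k=0$ and $\sum D_kh_k=-2+O(1/M)$. Also $\sum f_k=v^*\sum\lambda_k=v^*+O(1/M)$. Since $\|Q^{-1}\|\le n\sigma$, (8) follows.

*Step 2: tracking forces $\gamma\gtrsim1$.* Let $\beta=\rho M/2$. Compare two experiments with the same $x_0$. In the first, $w=0$. In the second, the forced response is $\beta h_kA^k\eta$, where $\eta=\sqrt2\operatorname{Re}v$ is a unit vector. This disturbance belongs to $\mathcal W_\rho$, because $h_0=0$, $0\le h_k\le1$ and $|h_{k+1}-h_k|\le2/M$.

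For large $k_0$, the mean window error is below $\varepsilon$ at all stages involved in both experiments. The map $G$ is Lipschitz in its first two arguments, and each $y_k$ differs between the experiments with probability $O(\beta)$. Therefore
$$\mathbb E\|g_{k|t}-\psi(A^kx_0)\|\lesssim\begin{cases}\varepsilon&\text{in the first experiment,}\\ \varepsilon+\beta&\text{in the second.}\end{cases} \tag{10}$$
Subtract the two instances of (7), and use (8) and $v^*\eta=1/\sqrt2$. This gives
$$\beta\lesssim\varepsilon+\gamma(\varepsilon+\beta).$$
Since $\beta\ge K\varepsilon/2$, a large enough $K$ yields $\gamma\gtrsim1$.

*Step 3: conclusion.* In the first experiment, the true trajectory contributes nothing to the first sum of (7), because $\sum D_k=0$. By (10) and Step 2,
$$\mathbb E\Big|\sum_{k,t}\zeta^{-k}f_{k,t}\,\psi(A^kx_0)\Big|\lesssim\varepsilon/\gamma+\varepsilon\lesssim\varepsilon .$$
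Invariance of $X$ gives $\mathbb E[\psi(A^kx_0)\overline{\varphi(x_0)}]=\zeta^k\mathbf e(k\nu)\psi_\varphi$. Hence
$$\Big|\sum_{k,t}\mathbf e((k-k_0)\nu)f_{k,t}\,\psi_\varphi\Big|\lesssim\varepsilon .$$
Each exponential equals $1+O(M|\nu|)$, so (8) gives (6). ∎

*Proof of Theorem 1.* Here $\psi(x)=\mathbf 1_{\rm sw}(x)(Cx-\tau)C'$, where $\mathbf 1_{\rm sw}$ indicates a switching between $x$ and $Ax$. Let $\varphi$ be $v_j^*x$, scaled so that $|\varphi|\le1$ on $X$. Then $\nu=0$. The vector $\psi_\varphi$ is a multiple of $C'$, so $|v_j^*\psi_\varphi|=\|\psi_\varphi\|/\sqrt n$. We show that it is nonzero for every $j$.

Take $\alpha_i\in(0,1)$, and let $(p,q)$ now be the coordinates of $U_{\alpha/2}x$, which is also uniform on $X$. Then $Cx-\tau=Z+D$ and $CAx-\tau=Z-D$, where
$$Z=d^{-1/2}\sum_ip_i\cos\pi\alpha_i-\tau,\qquad D=d^{-1/2}\sum_iq_i\sin\pi\alpha_i .$$
Almost surely, a switching occurs exactly when $|D|>|Z|$. Since $\varphi$ is a constant multiple of $p_j+iq_j$, it suffices to prove
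$$\mathbb E[\mathbf 1_{|D|>|Z|}(Z+D)q_j]>0.$$
The term with $Z$ vanishes by the symmetry $q\mapsto-q$. For the other term, pair each point with the one obtained by changing the sign of $q_j$. The function $D\mapsto D\mathbf 1_{|D|>|Z|}$ is nondecreasing and $\sin\pi\alpha_j>0$, so each pair contributes a nonnegative amount. The contribution is positive when $|D|>|Z|$ and $q_j\ne0$. This event has positive probability by H2.

Suppose that $\mathcal E(\rho)<c_0$. Since $\mathcal E$ is nondecreasing, $\rho$ may be assumed arbitrarily small. Apply Lemma 1 with $\varepsilon=c_0$ and $M=\lceil Kc_0/\rho\rceil$. For small $c_0$ and large $N$, (6) is contradicted. ∎

The next lemma produces the aliased intermodulation product.

**Lemma 2.** *Fix a design and a mode $j$. For all small $s>0$ there is a function $\varphi$ with $|\varphi|\le1$ and $\varphi(Ax)=\mathbf e(\alpha_j+\nu)\varphi(x)$ on $X$, such that*
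$$|\nu|\lesssim s^{d-\kappa},\qquad s^{(d+1)/2}\lesssim|v_j^*\psi_\varphi|\le\|\psi_\varphi\|\lesssim s^{(d+1)/2}.$$
*The constants in the second chain do not depend on $\kappa$.*

*Proof.* Write $v=v_j$, $\zeta=\mathbf e(\alpha_j)$ and $H=\{x:Cx=\tau\}$. Assume that $\ell=\ell_+$ depends on the phase of mode $j$. If only $\ell_-$ does, use the downward crossing obtained from H2 by $q\mapsto-q$. This only changes the signs of both limits in (12).

*Step 1: the gradient jumps across $H$.* Write $\nabla\ell(x)=Sx+s_0$ with $S$ symmetric, and put
$$J(x)=v^*\nabla\ell(x)-\zeta v^*\nabla\ell(A^{-1}x)=v^*S(I-\zeta A^{-1})x+(1-\zeta)v^*s_0 .$$
Suppose that $J$ vanishes on $H$. Then $J(x)=c(Cx-\tau)$ for some $c\in\mathbb C$. Evaluating the linear parts at $v$ gives $c=0$, because $Cv\ne0$. Hence $v^*s_0=0$ and $v^*S$ is a multiple of $v^*$. This makes $\ell$ invariant under rotations of mode $j$, a contradiction.

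The polynomial $\mathcal K(x)=\sum_iq_i^2\prod_{l\ne i}p_l$ is also not identically zero on $H$. By H2 there is therefore a point $x^\circ\in H\cap\operatorname{int}X$ with
$$CA^{-1}x^\circ<\tau<CAx^\circ,\qquad J(x^\circ)\ne0,\qquad\mathcal K(x^\circ)\ne0 .$$
Choose a small closed ball $\mathcal B\subset X$ about $x^\circ$ on which these conditions and $Cx>0$ hold. Choose a smooth $\omega\ge0$ supported in $\mathcal B$ with $\int_H\omega J\ne0$. Fix a real $\chi\in C_c^\infty(-1,1)$ with $\chi^{(d)}(0)\ne0$. Define
$$\phi_s(x)=\omega(x)\,\chi^{(d+1)}\Big(\frac{Cx-\tau}s\Big),\qquad\Gamma_s(\theta)=\mathbb E[\psi(U_\theta x)\phi_s(x)].$$

*Step 2: localization.* With $\Delta(\theta)=\min\{\langle\theta\rangle,\langle\theta+\alpha\rangle\}$, we claim that
$$\|\Gamma_s(\theta)\|\lesssim s\,(1+\Delta(\theta)/s)^{-d-1}. \tag{11}$$
The bound $O(s)$ follows from the size of the support of $\phi_s$.

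The function $\psi(U_\theta x)$ is a combination of $1,y,y',yy'$ with smooth coefficients, where
$$y=\operatorname{sign}(CU_\theta x-\tau),\qquad y'=\operatorname{sign}(CU_{\theta+\alpha}x-\tau).$$
Suppose that $C\eta=1$, and that each of $y,y'$ is either constant on $\mathcal B$ or invariant under translation along $\eta$. Then $d+1$ integrations by parts along $\eta$ give $\|\Gamma_s(\theta)\|\lesssim s^{d+2}\|\eta\|^{d+1}$. It remains to find such an $\eta$ with $\|\eta\|\lesssim1/\Delta(\theta)$. Let $\iota=(\frac12,\dots,\frac12)$, so that $U_\iota=-I$.

- Near $\theta=0$, $y'$ is constant on $\mathcal B$, and the angle between $C$ and $CU_\theta$ is of order $\langle\theta\rangle$. Near $\theta=-\alpha$ the same argument applies with $y$ and $y'$ exchanged.
- Near $\theta=\iota$, $y=-1$ on $\mathcal B$, and $CU_{\theta+\alpha}$ is close to $-CA$, which is not parallel to $C$. A neighbourhood of $\iota-\alpha$ is treated in the same way.
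- Elsewhere $C$, $CU_\theta$ and $CU_{\theta+\alpha}$ are linearly independent. Indeed, the last two are independent, and $C=c_1CU_\theta+c_2CU_{\theta+\alpha}$ implies $\mathbf e(\theta_i)(c_1+c_2\mathbf e(\alpha_i))=1$ for all $i$. Taking moduli and using $\cos2\pi\alpha_1\ne\cos2\pi\alpha_2$ gives $c_1c_2=0$. Then $\theta$ is one of the four points above. Outside their neighbourhoods, compactness gives $\|\eta\|\lesssim1$.

This proves (11).

*Step 3: Fourier coefficients.* Let $V(x)=-2\pi d^{-1/2}q$ be the gradient of $\theta\mapsto CU_\theta x$ at $0$. On $\mathcal B$, the switching part of $\psi(U_\theta x)$ equals $\mathbf 1_{y=-1}\nabla\ell(U_\theta x)$ for $\theta$ near $0$. It equals $\mathbf 1_{y'=1}\nabla\ell(U_\theta x)$ for $\theta$ near $-\alpha$.

Substitute $x=z+srC'$ with $z\in H$ and integrate in $r$. The term $b$ disappears in the limit because $\int\chi^{(d+1)}=0$. For each $\vartheta\in\mathbb R^d$, as $s\to0$,
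$$\begin{aligned}s^{-1}\Gamma_s(s\vartheta)&\to\Gamma^0(\vartheta)=\frac1{|X|}\int_H\omega(z)\,\chi^{(d)}(-\vartheta\cdot V(z))\,\nabla\ell(z)\,dz,\\ s^{-1}\Gamma_s(-\alpha+s\vartheta)&\to\Gamma^1(\vartheta)=-\frac1{|X|}\int_H\omega(z)\,\chi^{(d)}(-\vartheta\cdot V(z))\,\nabla\ell(A^{-1}z)\,dz.\end{aligned} \tag{12}$$
By (11) and dominated convergence, uniformly in $m\in\mathbb Z^d$,
$$\widehat\Gamma_s(m)=\int_{\mathbb T^d}\Gamma_s(\theta)\mathbf e(-m\cdot\theta)\,d\theta=s^{d+1}\big[\widehat{\Gamma^0}(sm)+\mathbf e(m\cdot\alpha)\widehat{\Gamma^1}(sm)+o(1)\big]. \tag{13}$$
The function $\Lambda=v^*(\Gamma^0+\zeta\Gamma^1)$ is continuous and integrable, and
$$\Lambda(0)=|X|^{-1}\chi^{(d)}(0)\int_H\omega J\ne0.$$
Hence $|\widehat\Lambda|$ is bounded away from zero on some closed ball $\mathcal O\subset\mathbb R^d\setminus\{0\}$.

*Step 4: aliasing.* We find $m\in\mathbb Z^d$ with
$$sm\in\mathcal O,\qquad\langle m\cdot\alpha-\alpha_j\rangle\lesssim s^{d-\kappa}. \tag{14}$$
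Take a nonzero smooth $W\ge0$ supported in $\mathcal O$. Let $\varpi$ be the probability measure on $\mathbb T$ proportional to $\sum_mW(sm)\delta_{m\cdot\alpha}$. Poisson summation gives $|\widehat\varpi(k)|\lesssim(s/\langle k\alpha\rangle)^{d+1}$ for $k\ge1$.

By H3, the points $k\alpha$ with $0\le k\le2Y$ have mutual distances $\gtrsim Y^{-1/(d-\kappa)}$. Summing over annuli in $\mathbb T^d$ gives
$$\sum_{Y\le k<2Y}|\widehat\varpi(k)|\lesssim s^{d+1}Y^{(d+1)/(d-\kappa)}.$$
The Erdős–Turán inequality [10] states that, for any $L\ge1$, the measure of an arc differs from its length by $O(1/L+\sum_{k\le L}|\widehat\varpi(k)|/k)$. For $L=\lceil s^{-(d-\kappa)}\rceil$ this is $O(1/L)$. So an arc about $\alpha_j$ of length $O(1/L)$ has positive measure, which proves (14).

For this $m$, (13) gives
$$s^{d+1}\lesssim|v^*\widehat\Gamma_s(m)|\le\|\widehat\Gamma_s(m)\|\lesssim s^{d+1}.$$

*Step 5: normalization.* Put $\varphi_0(x)=\int\phi_s(U_\theta x)\mathbf e(-m\cdot\theta)\,d\theta$. Then
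$$\varphi_0(Ax)=\mathbf e(m\cdot\alpha)\varphi_0(x),\qquad\psi_{\varphi_0}=\widehat\Gamma_s(m).$$
The bordered Hessian determinant of $\theta\mapsto CU_\theta x$ is a nonzero constant times $\mathcal K(U_\theta x)$. On the support of the integrand, the level sets of this function are thus smooth and have nonzero Gaussian curvature.

The Fourier transform of a smooth compactly supported density on such a hypersurface is $O(\|m\|^{-(d-1)/2})$ [15, Ch. VIII, §3]. This stationary phase bound is uniform over compact smooth families. Only levels within $s$ of $\tau$ contribute, so the coarea formula gives
$$|\varphi_0|\lesssim s\|m\|^{-(d-1)/2}\lesssim s^{(d+1)/2}\quad\text{on }X.$$
Dividing $\varphi_0$ by a constant multiple of $s^{(d+1)/2}$ proves the lemma. ∎

*Proof of Theorem 2.* Suppose that $\mathcal E(\rho)<\varepsilon:=c_0\rho^{(d+1)/(3d+1-2\kappa)}$, and put $M=\lceil K\varepsilon/\rho\rceil$. As $\rho\to0$ we have $M\to\infty$ and $\rho M\to0$, so Lemma 1 applies.

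For the mode it provides, apply Lemma 2 with $s^{d-\kappa}=c_1/M$. Choose $c_1$ small and $N_0$ large, independently of $c_0$. For $N\ge N_0$ and small $\rho$, the last term of (6) is then absorbed by the left side. The choice of $N_0$ involves only constants independent of $\kappa$. Hence $s^{(d+1)/2}\lesssim\varepsilon$. Since $M\le2K\varepsilon/\rho$,
$$\rho^{d+1}\lesssim\varepsilon^{3d+1-2\kappa},$$
with a constant independent of $c_0$. This is impossible for small $c_0$. ∎

The upper bounds need two facts. The first is that, for regular $x$,
$$\text{the rows }CU_\theta,\ \theta\in\Sigma_x,\text{ span }\mathbb R^n. \tag{15}$$
To see this, shift $\theta$ so that $\Sigma_x=\{\sum a_j\cos2\pi\theta_j=\tau\}$. Suppose that $\sum(c_j\cos2\pi\theta_j+c_j'\sin2\pi\theta_j)$ vanishes on this set. The set is invariant under each sign change $\theta_j\mapsto-\theta_j$ and contains points where all the sines are nonzero. Hence all $c_j'=0$. The vectors of cosines fill an open piece of a hyperplane that misses the origin, so all $c_j=0$ as well.

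The second fact is a mean-square estimate of the type introduced by Kendall [8].

**Lemma 3.** *Let $x$ be uniform on a translate of $X$ contained in $X^+$, and let $g\in C^\infty(\mathbb T^d)$. Let $L\ge1$, and let $(\lambda_k)_{k\in\mathbb Z}$ be nonnegative weights of sum $1$ such that $\widehat\lambda(\nu)=\sum\lambda_k\mathbf e(k\nu)$ satisfies $|\widehat\lambda(\nu)|\lesssim1/(L\langle\nu\rangle)$. Put*
$$\mathcal R=\sum_k\lambda_k\,g(k\alpha)F(CA^kx)-\int g(\theta)F(CU_\theta x)\,d\theta .$$
*For $\tau/2\le z<z+\delta\le2\tau$, with constants depending also on $g$,*
$$\mathbb E|\mathcal R|^2\lesssim\begin{cases}L^{-(d+1)/(d+\kappa)}&\text{if }F=\operatorname{sign}(\cdot-z),\\ \delta^{1-\kappa}/L&\text{if }F=\mathbf 1_{[z,z+\delta]}.\end{cases}$$

*Proof.* The density of $x$ is at most a constant times the standard Gaussian density, so $x$ may be taken Gaussian. Expand $F(CU_\theta x)=\sum_mF_m(x)\mathbf e(m\cdot\theta)$. The $F_m$ are orthogonal, and $\mathbb E|F_m|^2$ is the $m$-th Fourier coefficient of
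$$B(\theta)=\mathbb E[F(Cx)F(CU_\theta x)].$$

The variables $Cx$ and $CU_\theta x$ have correlation $r=d^{-1}\sum_j\cos2\pi\theta_j$ and joint density
$$f_r(z_1,z_2)=\frac1{2\pi\sqrt{1-r^2}}\exp\Big(-\frac{(z_1-z_2)^2}{4(1-r)}-\frac{(z_1+z_2)^2}{4(1+r)}\Big).$$
For $z_1,z_2\in[\tau/2,2\tau]$, its $i$-th derivative in $r$ is $O((1-r)^{-1/2-i})$. Also $1-r$ is of order $\langle\theta\rangle^2$ and $\|\nabla r\|\lesssim\langle\theta\rangle$. Hence the $\theta$-derivatives of $f_r$ of order $i$ are $O(\langle\theta\rangle^{-1-i})$.

Let $a\in\{0,1\}$. A function whose derivatives of every order $i\ge0$ are $O(\langle\theta\rangle^{-a-i})$ has Fourier coefficients $O((1+\|m\|)^{a-d})$. This follows by cutting off smoothly at radius $1/\|m\|$ and integrating by parts outside.

For the sign function, Plackett's identity [16] gives $\nabla B=4f_r(z,z)\nabla r$. The case $a=0$ then yields
$$\mathbb E|F_m|^2\lesssim(1+\|m\|)^{-d-1}.$$
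For the indicator, $B$ is the integral of $f_r$ over a square of side $\delta$, and the case $a=1$ applies. The indicator is also half a difference of two sign functions. Therefore
$$\mathbb E|F_m|^2\lesssim\min\{\delta^2(1+\|m\|)^{1-d},(1+\|m\|)^{-d-1}\}.$$

For $g=\mathbf e(l\cdot\theta)$ we have
$$\mathbb E|\mathcal R|^2=\sum_{m\ne0}\mathbb E|F_{m-l}|^2\,|\widehat\lambda(m\cdot\alpha)|^2.$$
The shift by $l$ costs at most a factor of order $(1+\|l\|)^{d+1}$. Smooth functions have rapidly decreasing Fourier coefficients, so it suffices to treat $l=0$.

By H3, the points $m\cdot\alpha$ with $\|m\|<2Y$ have mutual distances $\gtrsim Y^{-d-\kappa}$. Thus
$$\sum_{Y\le\|m\|<2Y}|\widehat\lambda(m\cdot\alpha)|^2\lesssim\min\{Y^{d+\kappa}/L,\ (Y^{d+\kappa}/L)^2\}.$$
Now sum over dyadic $Y$. For the sign function, the terms decrease geometrically on both sides of $Y=L^{1/(d+\kappa)}$, which gives the first bound. For the indicator, the sum is
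$$\lesssim L^{-1}\sum_Y\min\{\delta^2Y^{1+\kappa},Y^{\kappa-1}\}\lesssim\delta^{1-\kappa}/L. \qquad∎$$

*Proof of Theorem 3.* We first construct $b$. The map $\Psi$ is continuous, has norm at most $1$ and commutes with every $U_\theta$. It is monotone, being the gradient of the convex function $\int|CU_\theta x-\tau|\,d\theta$. Near $X^+$ it is smooth, with derivative
$$2\int_{\Sigma_x}\frac{U_\theta'C'CU_\theta}{\|\nabla_\theta CU_\theta x\|}\,dS(\theta).$$
This matrix is positive definite by (15). Hence
$$(\Psi(\xi)-\Psi(x))'(\xi-x)\gtrsim\min\{\|\xi-x\|^2,\|\xi-x\|\}\qquad(x\in X^+,\ \xi\in\mathbb R^n).$$
Use a cutoff invariant under all $U_\theta$ to replace $\Psi$, outside a neighbourhood of $X^+$, by a radial mollification of $\Psi$. Then add $\chi(\|\xi\|)\xi$, where $\chi\ge0$ is smooth, vanishes on a ball about $0$ containing that neighbourhood, and equals $1$ far away.

The added term has nonnegative inner product with $\xi-x$ and dominates for large $\xi$. On bounded sets, the mollification error can be made arbitrarily small. The resulting map $b$ is smooth and Lipschitz, commutes with $A$, equals $\Psi$ near $X^+$, and satisfies
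$$(b(\xi)-b(x))'(\xi-x)\gtrsim\|\xi-x\|^2\qquad(x\in X^+,\ \xi\in\mathbb R^n). \tag{16}$$

With the design (5), equation (9) becomes
$$\bar x_{k+1}=A\big[\bar x_k-\mu(b(\bar x_k)-b(x_k))-\mu n_k\big],$$
where
$$n_k=\Psi(x_k)+\frac1N\sum_{l=0}^{N-1}(y_{k+l+1}-y_{k+l})A^{-l}u .$$
Let $Z_0=0$ and $Z_{k+1}=A[(1-\mu)Z_k+\mu n_k]$, and put $\tilde x_k=\bar x_k-x_k+Z_k$. Then
$$\tilde x_{k+1}=A\big[\tilde x_k-\mu\big(b(x_k+\tilde x_k-Z_k)-b(x_k)\big)-\mu Z_k\big]-w_k .$$
For small $\mu$, (16) and the Lipschitz bound give, for some $c>0$,
$$\|\tilde x_{k+1}\|\le(1-c\mu)\|\tilde x_k\|+O(\mu\|Z_k\|)+\rho.$$
Consequently
$$\limsup_k\mathbb E\|\bar x_k-x_k\|\lesssim\limsup_k\mathbb E\|Z_k\|+\rho/\mu . \tag{17}$$

We have $Z_k=\sum_{i=1}^k\mu(1-\mu)^{i-1}A^in_{k-i}$. Replace the true trajectory in this sum by the free trajectory through $x_k$. The states entering $n_{k-i}$ move by at most $(i+N)\rho$, and each sign changes with probability $O((i+N)\rho)$. So $Z_k$ changes by $O(\rho/\mu)$ in mean. Extending the sum to $i=\infty$ costs a term that vanishes as $k\to\infty$.

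Apply Lemma 3 to the coordinates of the resulting $2N$ sums. The weights are shifted geometric weights with $L=1/\mu$, and $g(\theta)$ is $U_\theta'Au$ or $U_\theta'u$. The integrals add up to
$$\int\operatorname{sign}(CU_\theta x_k-\tau)\,U_\theta'(A-I)u\,d\theta=-\Psi(x_k),$$
which cancels the contribution of the first term of $n_k$. Therefore
$$\limsup_k\mathbb E\|Z_k\|\lesssim\mu^{(d+1)/(2(d+\kappa))}+\rho/\mu .$$

Finally, the optimality conditions give
$$\hat x_{k+1|t}-A\hat x_{k|t}=-Q^{-1}\sum_{k<i<t}A^{k+1-i}g_{i|t}.$$
With (9), this shows that every window estimate is within $O(\mu(1+\|\bar x_{t-N}\|))$ of the free trajectory through $\bar x_{t-N}$. By (17),
$$\mathcal E(\rho)\lesssim\mu^{(d+1)/(2(d+\kappa))}+\rho/\mu+\mu.$$
The stated choice of $\mu$ completes the proof. ∎

*Proof of Proposition 1.* The true trajectory is feasible, and its cost (4) is $O(N\rho^2)$. By the Cauchy–Schwarz inequality, the optimum satisfies $\sum_k\|\hat x_{k+1|t}-A\hat x_{k|t}\|\lesssim N\rho$. Each of its sign violations is also $O(N\rho)$.

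Put $x=x_{t-N}$ and $\xi=\hat x_{t-N|t}$, and let $\delta_0$ be a large constant times $N\rho$. The window error is at most $\|\xi-x\|+\delta_0$. For $0\le k<N$,
$$y_{t-N+k}(CA^kx-\tau)\ge-\delta_0,\qquad y_{t-N+k}(CA^k\xi-\tau)\ge-\delta_0 .$$
Thus, for $\delta>\delta_0$ and either choice of sign,
$$\pm(CA^kx-\tau)\in[\delta,2\delta]\quad\Longrightarrow\quad\pm CA^k(\xi-x)\ge-3\delta . \tag{18}$$

By (15) and compactness, there is $c_1>0$ such that every $x\in X^+$ and unit vector $\eta$ admit $\theta^\circ\in\Sigma_x$ with $|CU_{\theta^\circ}\eta|\ge2c_1$. Fix a finite smooth partition of unity $(g_i)$ on $\mathbb T^d$ such that $CU_\theta$ varies by at most $c_1$ on each support. Choose $i$ maximizing $g_i(\theta^\circ)$. Since $\tau$ is a regular value uniformly on $X^+$, the integral of $g_i$ over each of the two sets
$$\{\theta:\pm(CU_\theta x-\tau)\in[\delta,2\delta]\}$$
is at least $c_2\delta$ for $\delta\le\delta_1$. Here $c_2>0$ and $\delta_1\in(0,\tau/4]$ are constants.

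Apply Lemma 3 with equal weights on $0\le k<N$, followed by Chebyshev's inequality. Outside an event of probability $O(\delta^{-1-\kappa}/N)$, the remainders for all $g_i$ and both signs are smaller than $c_2\delta$ in modulus. Both premises of (18) then occur at times $k$ with $k\alpha\in\operatorname{supp}g_i$.

Take $\eta$ in the direction of $\xi-x$. At these times $CA^k\eta$ has a fixed sign and modulus at least $c_1$. One of the two implications in (18) gives $c_1\|\xi-x\|\le3\delta$. Hence
$$\mathbb P(c_1\|\xi-x\|>3\delta)\lesssim\delta^{-1-\kappa}/N\qquad(\delta_0<\delta\le\delta_1).$$
The error is bounded because $\xi\in\mathcal X$. Integrating the tail gives
$$\mathcal E(\rho)\lesssim\delta_0+\delta_0^{-\kappa}\log(1/\delta_0)/N,$$
which is the claim. ∎

*Proof of Proposition 2.* Let $A_c$ be the continuous-time matrix in modal coordinates. The function $CA_cx$ is a nonzero linear form in $q$, and $X$ is symmetric under $q\mapsto-q$. So some interior point of $X$ has $Cx=\tau$ and $CA_cx>0$. This gives H2 for small $T_s$.

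Write $\alpha=(a,\gamma a)$, where $\gamma=(3+\sqrt5)/2$ and $a$ is proportional to $T_s$. Let $a\in(0,1)$, fix $\eta\in(1/2,1)$, and put $\delta=Y^{-\eta}$. Suppose that $\langle k\alpha\rangle\le\delta$ for some $Y\le k<2Y$. Then an integer $0\le l\le3Y$ satisfies
$$|ka-l|\le\delta,\qquad\langle l\gamma\rangle\le(1+\gamma)\delta.$$
Since $\gamma$ is a quadratic irrational, the points $l\gamma$ have mutual distances $\gtrsim1/Y$ modulo $1$. There are thus $O(Y\delta)$ possible values of $l$. Each pair $(k,l)$ confines $a$ to an interval of length at most $2\delta/Y$.

The exceptional values of $a$ therefore have measure $O(Y\delta^2)=O(Y^{1-2\eta})$, which is summable over dyadic $Y$. By the Borel–Cantelli lemma, the second inequality of H3 holds for almost every $a$ and every $\kappa>0$. Khintchine's transference principle [14, Ch. V] shows that the validity of the second inequality for every $\kappa>0$ is equivalent to that of the first for every $\kappa>0$. ∎
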